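# Restarted Alternately Linearized Implicit Iteration for M-matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ALI method for the M-matrix algebraic Riccati equation factors two new matrices in every iteration. The NALI method of Guan and Lu factors only two matrices in all, but converges more slowly. We ask how often NALI must be restarted, with fresh factorizations, to keep pace with ALI. Suppose that the associated M-matrix is nonsingular or irreducible singular and is scaled to have nonnegative row sums, and that the parameters dominate the diagonal entries. We prove that, for $k\ge768\log(k/\varepsilon)$, NALI with $r\ge1$ restarts matches the $\infty$-norm error of each of the first $k$ ALI iterates, up to $\varepsilon$, after
$$O\big(r\,k^{\theta_r}\log^{1-\theta_r}(k/\varepsilon)\big),\qquad \theta_r=\frac1{2-2^{-r}},$$
extra iterations. The constant and the restart indices do not depend on the equation or its size. For fixed $r$ and $\varepsilon=1/k$, this worst-case bound is optimal up to a factor $O(\log k)$, even if the restarts are chosen with full knowledge of the equation.

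**AMS subject classifications:** 15A24, 65F30, 60G50

**Key words:** M-matrix algebraic Riccati equation, ALI iteration, restart, binary tree, random walk.

## 1 Introduction

We study the equation
$$\mathcal R(X):=XCX-XD-AX+B=0,\qquad K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\tag{1.1}$$
where $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$ and $K$ is an M-matrix. Such an M-matrix algebraic Riccati equation (MARE) describes, for example, the return probabilities of a fluid queue [3]. See [4] for the general theory.

Inequalities between matrices are entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the $\infty$-norm. The following facts are standard [4, 8].

**Lemma 1.1.** *Let $K$ be a nonsingular or an irreducible singular M-matrix. Then (1.1) has a minimal nonnegative solution $S$, the matrices $A-SC$ and $D-CS$ are M-matrices, and $Kv\ge0$ for some $v>0$.*

Throughout the paper we assume:

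**(H)** $K$ is a nonsingular or an irreducible singular M-matrix, $K\mathbf 1\ge0$, $\alpha\ge\max a_{ii}$ and $\beta\ge\max d_{jj}$.

The condition $K\mathbf 1\ge0$ is a normalization. It is achieved by the similarity with $\operatorname{diag}(v)$, under which all the iterations below are covariant. Without it, the results hold in the corresponding weighted norm.

The alternately linearized implicit (ALI) method starts from $\hat X_0=0$ and solves
$$\begin{cases}\hat X_{i+1/2}(\alpha I+D-C\hat X_i)=(\alpha I-A)\hat X_i+B,\\ (\beta I+A-\hat X_{i+1/2}C)\hat X_{i+1}=\hat X_{i+1/2}(\beta I-D)+B.\end{cases}\tag{1.2}$$
It was introduced, with $\alpha=\beta$, by Bai, Guo and Xu [1]. Guan and Lu [7] moved the quadratic terms to the right-hand side. Their NALI method has the fixed coefficient matrices $\alpha I+D$ and $\beta I+A$. They proved its monotone convergence and found that it often takes more iterations than ALI but less time.

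It is natural to look between these extremes. *If the coefficient matrices may be updated only $r$ times, how many iterations are lost?*

Reusing a factorization is an old idea, associated with Shamanskii [14]. The closest work known to us is that of Lu and Ma [11], who applied it to a one-sided linearized iteration for (1.1) and proved monotone convergence. Fixed-point methods for (1.1) are usually compared through their convergence factors, or by showing that one sequence dominates another [8]. Recent work on variable shifts [9] also gives asymptotic rates. We know of no earlier bound on the loss caused by a given number of updates that holds at a finite step, uniformly over all MAREs. Doubling algorithms [16] converge much faster than either method, and we do not compete with them.

In this paper we determine the worst-case loss over the first $k$ iterations, at tolerance $1/k$, up to a logarithmic factor. For fixed $r$ it is $k^{\theta_r+o(1)}$, where
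$$\theta_1=\tfrac23,\qquad\theta_2=\tfrac47,\qquad\theta_3=\tfrac8{15},\qquad\ldots$$
So a single restart already makes the loss sublinear in $k$, for all MAREs at once, including the critical ones. Without a restart this is false.

The proofs express the iterates as sums over binary trees and read the trees off a random walk. Probabilistic interpretations of other algorithms for (1.1), including the use of two Poisson clocks, are given in [2, 3]. The coding of trees by walks with exponential steps is classical [10, 12]. The exponents $\theta_r$, and the grid on which we restart, are known from batched bandit problems [5, 13], where the same recursion arises for a different reason.

Section 2 introduces the method and its tree expansion. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats a test problem of [7], and Section 6 concludes.

## 2 The restarted NALI method

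> **The restarted NALI method**
>
> - Choose integers $0=k_0\le k_1\le\dots\le k_r$ and set $X_0=0$.
> - For $i=0,1,\dots$, let $Z=X_{k_j}$, where $j$ is the largest index with $k_j\le i$, and solve
> $$\begin{cases}X_{i+1/2}(\alpha I+D-CZ)=(\alpha I-A)X_i+X_iC(X_i-Z)+B,\\(\beta I+A-ZC)X_{i+1}=X_{i+1/2}(\beta I-D)+(X_{i+1/2}-Z)CX_{i+1/2}+B.\end{cases}\tag{2.1}$$

For $r=0$ this is NALI. In general, between two restarts, $X_i-Z$ is the NALI sequence of the equation with coefficients $A-ZC,\ \mathcal R(Z),\ C,\ D-CZ$. An iteration therefore costs as much as one of NALI, and at most $2r+2$ matrices are factored.

Half-step $t$ computes $X_{t/2}$ with $Z=X_{\sigma(t)/2}$, where $\sigma(t)$ is the largest $2k_j$ below $t$. ALI is the same scheme with $\sigma(t)=t-1$.

Put $\gamma=\alpha+\beta$, $A_0=\alpha I-A\ge0$ and $D_0=\beta I-D\ge0$. Then (1.1) reads
$$\gamma X=B+A_0X+XD_0+XCX.$$
Write a finite binary tree as $(T_1,T_2)$, where the left subtree $T_1$ and the right subtree $T_2$ may be empty. Define its weight $w(T)$ and its sign word $\omega(T)$ recursively.

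| $T$ | $\gamma\,w(T)$ | $\omega(T)$ |
|---|---|---|
| $(\emptyset,\emptyset)$ | $B$ | $+-$ |
| $(\emptyset,T_2)$ | $A_0w(T_2)$ | $+\,\omega(T_2)$ |
| $(T_1,\emptyset)$ | $w(T_1)D_0$ | $\omega(T_1)\,-$ |
| $(T_1,T_2)$ | $w(T_1)Cw(T_2)$ | $\omega(T_1)\,\omega(T_2)$ |

The iteration $X\mapsto(B+A_0X+XD_0+XCX)/\gamma$ from $0$ increases to $S$ and sums the trees by height. Hence $S=\sum_Tw(T)$.

We now define sets of trees $\mathcal T_t$, with $\mathcal T_0=\emptyset$, by a **labelling rule**. Give the root the label $t$. An edge leaving a node with label $t'\ge1$ is *matched* if it goes left and $t'$ is odd, or if it goes right and $t'$ is even.

- The child inherits the label $t'$ if the edge is matched and the sibling subtree is empty or belongs to $\mathcal T_{\sigma(t')}$.
- Otherwise the child gets the label $t'-1$.

A tree belongs to $\mathcal T_t$ if no label reaches $0$. A matched edge that lowers the label is called *delayed*. The **simple rule** is the same rule with the condition on the sibling omitted. We write $\hat{\mathcal T}_t$ for the sets belonging to ALI.

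A *branch* is a path from the root to a leaf. A *turn* is a change of direction between consecutive edges. For a whole branch, a first edge to the left also counts as a turn. Let $\nu(T)$ be the largest number of turns of a branch of $T$.

**Lemma 2.1.** *Under (H), the following statements hold for ALI and for every choice of restarts.*

*(a) $\mathcal T_t\subset\mathcal T_{t+1}$, and $\mathcal T_t$ contains all subtrees of its members.*

*(b) The iterates are well defined, and $X_{t/2}=\sum_{T\in\mathcal T_t}w(T)$.*

*(c) $\mathcal T_t\subset\hat{\mathcal T}_t$. Moreover, $T\in\hat{\mathcal T}_{2i}$ if and only if $\nu(T)\le2i-1$.*

*(d) If $T\notin\mathcal T_{2h}$, then $\omega(T)$ contains each sign more than $h$ times.*

*Proof.* (a) Suppose that $\mathcal T_0\subset\dots\subset\mathcal T_t$, and let $T\in\mathcal T_t$. The nonempty subtrees at the root lie in $\mathcal T_t\cup\mathcal T_{t-1}=\mathcal T_t$. By induction on the size they also lie in $\mathcal T_{t+1}$. So $T\in\mathcal T_{t+1}$, whichever labels they receive.

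(b) Let $Y,X,Z$ be the sums of the weights over $\mathcal T_t,\mathcal T_{t-1},\mathcal T_{\sigma(t)}$. They lie between $0$ and $S$. For odd $t$, the set $\mathcal T_t$ is the disjoint union of:

- the single node;
- the trees $(\emptyset,T_2)$ with $T_2\in\mathcal T_{t-1}$;
- the trees $(T_1,\emptyset)$ with $T_1\in\mathcal T_t$;
- the trees $(T_1,T_2)$ with $T_1\in\mathcal T_t$ and $T_2\in\mathcal T_{\sigma(t)}$;
- the trees $(T_1,T_2)$ with $T_1\in\mathcal T_{t-1}$ and $T_2\in\mathcal T_{t-1}\setminus\mathcal T_{\sigma(t)}$.

Thus
$$\gamma Y=B+A_0X+YD_0+YCZ+XC(X-Z),$$
which is the first equation of (2.1). Its coefficient matrix is a Z-matrix not smaller than $\alpha I+D-CS$, and so is nonsingular. Even $t$ is symmetric. Induction on $t$ gives (b).

(c) The sibling of a matched child gets the label $t'-1$ and must lie in $\mathcal T_{t'-1}$ in any case. Hence $\hat{\mathcal T}_t$ is described by the simple rule. The inclusion follows from (a) by induction on the size. Under the simple rule, the label is odd after a left edge and even after a right edge. Starting from $2i$, it therefore drops exactly at the turns.

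(d) An even label can drop only at a node that has a left child, and an odd label only at a node that has a right child. A descent from $2h$ to $0$ needs $h$ nodes of each kind. By the table, the number of minus signs is one more than the number of nodes with a left child. The same holds for plus signs and right children. □

Every tree lies in some $\mathcal T_t$, so we obtain the convergence theorem.

**Theorem 2.1.** *Under (H), the restarted NALI sequence is well defined and increases to $S$, and $X_i\le\hat X_i\le S$ for all $i$.*

## 3 The number of extra iterations

Fix signs $s_1=+,s_2,s_3,\dots$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables, where $\xi_q$ has rate $\alpha$ if $s_q=+$ and rate $\beta$ if $s_q=-$. Put
$$W_q=s_1\xi_1+\dots+s_q\xi_q,\qquad\tau=\min\{q:W_q<0\}.$$
If $\tau<\infty$, let $T_s$ be the Cartesian tree [15] of $W_1,\dots,W_{\tau-1}$. Its root is the position of the minimum, and its two subtrees are built in the same way from the parts before and after that position.

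The leaves of $T_s$ are the *peaks*, where $(s_q,s_{q+1})=(+,-)$. The nodes with two children are the *valleys*, where $(s_q,s_{q+1})=(-,+)$. A subtree on the positions $a,\dots,b$ has the word $s_a\cdots s_{b+1}$.

By (H), the matrix $I-\operatorname{diag}(\beta^{-1}I,\alpha^{-1}I)K$ is substochastic. It defines a Markov chain with killing. We give the states of the block $A$ the sign $+$ and those of the block $D$ the sign $-$.

**Lemma 3.1.** *Let $\mathcal B$ be a set of trees. The $a$-th row sum of $\sum_{T\in\mathcal B}w(T)$ is the probability that the walk, with signs produced by the chain started at $a$, falls below $0$ before the chain is killed and has its tree in $\mathcal B$. In particular,*
$$\Big\|\sum_{T\in\mathcal B}w(T)\Big\|\le\sup_s\mathbb P(\tau<\infty,\ T_s\in\mathcal B).$$

*Proof.* Let $\omega(T)$ have $u$ plus signs and $v$ minus signs, so that $T$ has $u+v-1$ nodes. Then
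$$w(T)=\alpha^u\beta^{v-1}\gamma^{-(u+v-1)}\,\Pi.$$
Here $\Pi$ is the product of the transition blocks $A_0/\alpha$, $B/\alpha$, $C/\beta$, $D_0/\beta$ along $\omega(T)$. It suffices to show that the scalar factor equals $\mathbb P(T_s=T)$ when $s$ begins with $\omega(T)$.

Use as variables the differences between the height $W_q$ of each node and that of its parent, giving the parent of the root height $0$. This change of variables is unimodular. The event $T_s=T$ says that all these differences are positive and that the last step falls below $0$.

After integrating out the last step, the density is $\alpha^u\beta^{v-1}e^{-\gamma U}$, where $U$ is the total ascent of the walk. Now $U$ equals the sum of the differences, because both are the integral over $y>0$ of the number of excursions of the interpolated path above $y$. Integration gives the claim. □

Fix a peak $p$. A position $q>p$ is a *forward record* if $W_q$ is the minimum of $W$ on $[p,q]$. A position $0\le q<p$ is a *backward record* if $W_q$ is the minimum on $[q,p]$. The *depth* of a record is $W_p-W_q$.

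**Lemma 3.2.** *The depths of the forward and backward records are initial parts of two independent Poisson processes, of rates $\beta$ and $\alpha$. These processes are independent of the positions of the records.*

*If $p<\tau<\infty$, the ancestors of $p$, read from $p$ to the root, correspond in increasing order to the points of the two processes below $W_p$. The branch to $p$ leaves forward records by left edges and backward records by right edges.*

*Proof.* By lack of memory, the amount by which a forward record improves the previous minimum is exponential with rate $\beta$. It is independent of the position of that record and of all earlier steps. The positions of later records depend only on that position and on later steps. If there is a last record, we continue the process with independent exponential variables.

Backward records are treated in the same way and use a disjoint set of steps. The second assertion follows from the definition of $T_s$, since $\tau$ and $0$ are records of depth at least $W_p$. □

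Merge the two processes, and let $y_1<y_2<\cdots$ be the first points of the successive runs of points of one type. Put $y_0=0$. Given the preceding increments and types, each $y_{i+1}-y_i$ is exponential with rate at least $\min(\alpha,\beta)$.

The next lemma says that a noisy sequence cannot have closely spaced record lows, whatever its drift.

**Lemma 3.3.** *Let $\mu\ge1$ and $h\ge64\mu$. Let $\Gamma_1,\dots,\Gamma_N$ be independent, each a sum of $h$ independent standard exponential variables. Let*
$$M_i=M_{i-1}+c_i+\eta\Gamma_i,$$
*where $M_0$, the $c_i$ and $\eta=\pm1$ are constants. With probability at least $1-3N^2e^{-\mu}$, for every $x$, every interval of length $x$ contains at most $6\mu+30x\sqrt{\mu/h}$ record lows of $M_0,\dots,M_N$.*

*Proof.* Let $J=\{y:|y-h|\le2\sqrt{h\mu}\}$ and $\delta=\frac16\sqrt{h/\mu}$. Since $\mathbb Ee^{z(\Gamma_i-h)}\le e^{hz^2}$ for $|z|\le\frac12$, we have $\mathbb P(\Gamma_i\notin J)\le2e^{-\mu}$.

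Let $f$ be the density of $\Gamma_i$. Within distance $\delta$ of $J$ we have $y\ge\frac{35}{48}h$ and $|h-1-y|\le\frac{55}{24}\sqrt{h\mu}$. Therefore
$$|(\log f)'(y)|=\frac{|h-1-y|}{y}\le\frac{22}7\sqrt{\mu/h}<\frac{\log2}\delta,$$
and $f(y)\le2f(y\pm\delta)$ on $J$.

Call a record *large* if it improves the previous minimum by more than $\delta$. Call it *small* if it is not large and $\Gamma_i\in J$. Shifting $\Gamma_i$ by $-\eta\delta$ turns a small record into a large one. So, given the past, a small record is at most twice as likely as a large one. It follows that
$$(5/4)^{\#\text{small}}\;2^{-\#\text{large}},$$
with the counts starting after any fixed index, is a supermartingale.

By Markov's inequality and a union bound, outside an event of probability $3N^2e^{-\mu}$, all $\Gamma_i$ lie in $J$ and
$$\#\text{small}\le5\mu+4\,\#\text{large}$$
on every range of indices. After the first record in an interval of length $x$, at most $x/\delta$ large records fall in that interval. It therefore contains at most $1+5\mu+5x/\delta$ records. □

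Multiplying $K,\alpha,\beta$ by a positive constant changes no iterate, so we may assume $\min(\alpha,\beta)=1$. Choose a sign whose rate is $1$, and call the steps with that sign *long*.

**Lemma 3.4.** *Let $k\ge2$, $0<\varepsilon<1$, $\mu=12\log(k/\varepsilon)$ and $k\ge64\mu$. For every sign sequence, the following holds with probability at least $1-\varepsilon$.*

*If $\tau<\infty$ and $\nu(T_s)\le2k-1$, then for every integer $h\in[64\mu,k]$, every piece of a branch with at most $\ell$ turns has at most*
$$84\mu+240\,\ell\sqrt{\mu/h}$$
*edges whose sibling subtree has more than $h$ long steps in its word.*

*Proof.* It suffices to bound the failure probability on $\{\tau\le\tau_0\}$ for each $\tau_0$. We may thus alter the later signs, extend the walk to negative positions, and assume that both signs occur infinitely often in both directions. Put $N=\lceil(10k/\varepsilon)^2\rceil$. We impose three conditions.

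(i) For each of the first $N$ peaks,
$$y_{i+l}-y_i\le2l+2\mu\qquad(0\le i\le2k,\ 1\le l\le2k+1).$$
An exponential variable $\xi$ of rate at least $1$ has $\mathbb Ee^{\xi/2}\le2$. So each of these inequalities fails with probability at most $e^{-\mu}$.

(ii) If $q^*$ is the position of the $N$-th long step, then $W_{q^*}\notin(0,5k]$. The density of a sum of $N$ standard exponential variables is at most $N^{-1/2}$. So this fails with probability at most $\varepsilon/2$.

(iii) Take one of the first $N$ peaks, a direction, and an integer $h\in[64\mu,k]$. Moving away from the peak, cut the steps into consecutive blocks, each ending with its $h$-th long step. Let $m_j$ be the lowest value reached by a step of block $j$.

Fix a parity of $j$, and condition on all steps except the long steps in the blocks of the other parity. Then $m_{j+2}-m_j$ is a constant plus or minus the sum of the $h$ long steps of block $j+1$. We require the conclusion of Lemma 3.3 for the first $N+1$ terms of each such sequence.

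Since $N\le101k^2/\varepsilon^2$ and $k\ge64$, the total failure probability is at most
$$\frac\varepsilon2+(9k^2N+12kN^3)e^{-\mu}\le\frac\varepsilon2+21\cdot101^3\,\frac{\varepsilon^6}{k^5}\le\varepsilon.$$

Now assume (i)–(iii), $\tau<\infty$ and $\nu(T_s)\le2k-1$. Every branch has at most $2k$ runs. By (i), each of the first $N$ peaks $p$ with $p<\tau$ satisfies $W_p\le y_{2k+1}\le5k$.

Every peak is adjacent to a long step of its own. If $q^*<\tau$, the peak on the same slope as step $q^*$ is therefore among the first $N$ peaks, and $0<W_{q^*}\le5k$. This contradicts (ii). Hence the first $\tau$ steps contain at most $N$ long steps, and all leaves of $T_s$ are among the first $N$ peaks.

Consider a piece of the branch to $p$ with at most $\ell\le2k$ turns. The nodes that its edges leave lie in at most $\ell+1$ consecutive runs. By (i), their heights lie in an interval of length $x\le2\ell+4\mu$.

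Let $q$ be one of these nodes, say a forward record, and let $q'$ be the next forward record. The subtree of $q$ off the branch has the word $s_{q+1}\cdots s_{q'}$. If this word has more than $h$ long steps, then $q'$ lies in a later block than $q$. Thus $W_q$ is the minimum $m_j$ of the block of $q$, and it is lower than all earlier block minima. In particular it is a record low among the blocks of the same parity. Backward records are symmetric.

With two directions and two parities, (iii) bounds the number of such nodes by
$$4\big(6\mu+30(2\ell+4\mu)\sqrt{\mu/h}\big)\le84\mu+240\,\ell\sqrt{\mu/h}.\qquad\square$$

These lemmas give the main upper bound.

**Theorem 3.1.** *Assume (H). Let $r\ge1$, $k\ge2$, $0<\varepsilon<1$ and $\mu=12\log(k/\varepsilon)$. Let the restart indices satisfy $64\mu\le k_1\le\dots\le k_r\le k_{r+1}:=k$. If the integer $L$ satisfies*
$$L\ge2k_1+1000\sum_{j=1}^rk_{j+1}\sqrt{\mu/k_j},\tag{3.1}$$
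*then*
$$\|S-X_{i+L}\|\le\|S-\hat X_i\|+\varepsilon\qquad(0\le i\le k).\tag{3.2}$$

*Proof.* Put $\mathcal B=\hat{\mathcal T}_{2i}\setminus\mathcal T_{2(i+L)}$. By Lemma 2.1,
$$0\le S-X_{i+L}\le S-\hat X_i+\sum_{T\in\mathcal B}w(T).$$
By Lemma 3.1, it is enough to show that $T_s\notin\mathcal B$ on the event of Lemma 3.4.

Suppose that $T_s\in\mathcal B$. Follow a branch along which the label falls from $2(i+L)$ to $0$, and let $d$ be the number of delayed edges on the way. After an edge that is not delayed, a further edge in the same direction is matched. So every unmatched edge makes a turn or follows a delayed edge. Hence
$$2(i+L)\le(2i-1)+2d,$$
that is, $d>L$.

At most $2k_1$ delayed edges leave nodes with labels at most $2k_1$. For $1\le j\le r$, consider the edges leaving nodes whose label $t$ has $\sigma(t)=2k_j$, taking the largest $j$ in case of ties. They form a piece of the branch with at most $4k_{j+1}$ turns. For $j=r$ this follows from $\nu(T_s)<2k$. For $j<r$, at most $2k_{j+1}$ edges of the piece lower the label, and at each turn one of the two edges does so.

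A delayed edge in this piece has a sibling subtree outside $\mathcal T_{2k_j}$. By Lemma 2.1(d), that subtree has more than $k_j$ long steps. Lemma 3.4 now gives
$$d\le2k_1+\sum_{j=1}^r\Big(84\mu+960\,k_{j+1}\sqrt{\mu/k_j}\Big)\le L,$$
where we used $k_{j+1}\sqrt{\mu/k_j}\ge8\mu$. This is a contradiction. □

**Corollary 3.1.** *Assume (H). Let $r\ge1$, $k\ge2$, $0<\varepsilon<1$ and $k\ge\mu':=768\log(k/\varepsilon)$. Restart at*
$$k_j=\Big\lceil\mu'\,(k/\mu')^{\theta_r(2-2^{1-j})}\Big\rceil,\qquad j=1,\dots,r.$$
*Then (3.2) holds with $L\le c\,r\,k^{\theta_r}\log^{1-\theta_r}(k/\varepsilon)$, where $c$ is an absolute constant. For $r=\lceil\log_2\log_2k\rceil$ it holds with $L=O\big(\sqrt{k\log(k/\varepsilon)}\,\log\log k\big)$.*

*Proof.* The formula gives $k_{r+1}=k$. It also makes $k_1$ and each term of the sum in (3.1) at most $2\mu'(k/\mu')^{\theta_r}$. For the last assertion, use $\theta_r-\frac12\le2^{-r}$ and $k^{2^{-r}}\le2$. □

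## 4 Optimality of the exponent

We construct one equation that defeats every choice of $r$ restarts. Its walk climbs through $r+1$ sawtooth sections of very different scales, and the restarts cannot be well timed for all of them.

**Theorem 4.1.** *There is an absolute constant $c_1$ with the following property. Let $r\ge0$, $k\ge3$ and $L\ge\log k$ be integers with*
$$c_1^{\,r+1}L^{2-2^{-r}}\log k\le k.\tag{4.1}$$
*Then there is a nonsingular M-matrix $K$ of order at most $k^2$, with unit diagonal and $K\mathbf 1\ge0$, such that for $\alpha=\beta=1$ and every choice of at most $r$ restarts,*
$$\|S-X_{i+L}\|>\|S-\hat X_i\|+1/k\qquad\text{for some }i\le k.$$

*Proof.* **The equation.** Let $\lambda=\lceil c_2\log k\rceil$, where $c_2$ is a large absolute constant. Let $M=c_3L$, where the integer $c_3$ depends only on $c_2$ and ensures $M\ge\max(\lambda,8L+16)$. Starting from $h_0=\lambda$ and $d_{-1}=0$, define
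$$g_j=\lceil\sqrt{\lambda h_j}\,\rceil,\qquad d_j=d_{j-1}+32h_j+Mg_j,\qquad h_{j+1}=24d_j.$$
Then $\lambda\le g_j\le h_j$ and $h_{j+1}\le792h_j+48M\sqrt{\lambda h_j}$. By induction,
$$h_j\le840^j\lambda M^{2-2^{1-j}}.$$
So (4.1) gives $24d_r\le k$ when $c_1$ is large enough.

Let the word $V_j$ consist of $M$ *teeth* $+^{h_j+g_j}\,-^{h_j}$ followed by a *ramp* $+^{32h_j}$. Put
$$s=V_rV_{r-1}\cdots V_0\,-^{k}.$$
This word has length at most $k^2$. Take its positions as the states, each with its sign. Let $K=I-P$, where $P$ moves each position to the next one, and order the states as in (1.1). The chain of Lemma 3.1 simply reads the word $s$. Let $p$ be the last peak.

**A likely event.** For any peak $p'$, let $J_{p'}(y)$ be the number of changes of type among the points below $y$ of its merged Poisson process. Call a backward record of $p$ *flanked* if no point of the forward process lies between the depths of its two neighbouring backward records. Let $G$ be the following event.

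1. Every step is shorter than $\lambda/4$.
2. Each tooth of $V_j$ has net rise in $[g_j/2,2g_j]$, and its descent has length in $[h_j/2,2h_j]$. The ramp of $V_j$ has length in $[16h_j,64h_j]$. The final descent is longer than $k/2$.
3. For every peak $p'$ and all $y\ge\lambda/2$, we have $y/2\le J_{p'}(y)\le2y$.
4. For each $j$, if the $M$ valleys ending the teeth of $V_j$ are backward records of $p$, no two of them neighbours and none of them the record nearest to $p$, then at least $M/8$ of them are flanked.

Each of the $O(k^2)$ requirements fails with probability $O(e^{-c\lambda})$, for an absolute $c>0$. For conditions 1–3 this follows from Chernoff bounds, since $g_j^2\ge\lambda h_j$ and the increments $y_{i+1}-y_i$, $i\ge1$, are independent standard exponential variables.

For condition 4, condition on the positions of the backward records. By Lemma 3.2, each gap of the backward process is free of forward points with probability $\frac12$, independently. The number of flanked valleys is therefore binomial with parameters $M$ and $\frac14$, and Hoeffding's inequality applies.

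Choosing $c_2$ large, we obtain $\mathbb P(G)\ge1-k^{-2}$.

**The tree on $G$.** The heights of successive valleys, starting from $W_0=0$, increase by at least $\lambda/2$. Also $W_p\le2d_r\le k/12$. So the walk first falls below $0$ during the final descent, and every valley is an ancestor of $p$ in $T=T_s$.

By condition 1, position $1$ and the position following each valley are also backward records of $p$. Hence the two backward records neighbouring a valley are nodes with only a right child, and the hypothesis of condition 4 holds.

Let $v$ be a valley of $V_j$, and let $p'$ be the peak of its tooth. The branches to $p$ and $p'$ separate at $v$, and
$$16h_j\le W_p-W_v\le2d_j,\qquad h_j/2\le W_{p'}-W_v\le2h_j.$$
By condition 3, from $v$ onwards the branch to $p$ has at least $8h_j$ turns, and the branch to $p'$ has at most $4h_j+1$. So $\nu(T)$ is attained at $p$.

Condition 3 also gives $\nu(T_v)\ge h_j/4$ for the left subtree $T_v$ of $v$. By Lemma 2.1(c),
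$$T_v\notin\mathcal T_{2h}\qquad\text{whenever }h\le h_j/8.\tag{4.2}$$

Let $i_*$ be the least $i$ with $T\in\hat{\mathcal T}_{2i}$. Then $2i_*-2\le\nu(T)\le4d_r+1$, so $1\le i_*\le k-1$.

**The delay on $G$.** The $r+1$ open intervals $(h_j/8,\,3d_j)$, $0\le j\le r$, are disjoint. Fix $j$ such that the $j$-th interval contains no restart index. We claim that
$$T\notin\mathcal T_{2(i_*+L+1)}.\tag{4.3}$$

Suppose otherwise, and give the root the label $2(i_*+L+1)$. For a node on the branch to $p$, define its *reserve* as the label that $p$ would receive if the simple rule were used from that node onwards. The simple rule is monotone in the label and never gives less than the actual rule. So the reserve does not increase along the branch. It is at most $2L+4$ at the root and at least $1$ at $p$.

A valley $v$ of $V_j$ therefore has a label
$$t\le(2L+4)+(4d_j+1)\le6d_j.$$
Thus $\sigma(t)/2<3d_j$, and the choice of $j$ gives $\sigma(t)/2\le h_j/8$. By (4.2), $T_v\notin\mathcal T_{\sigma(t)}$.

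Now let $v$ be flanked. Its parent has only a right child, so $t$ is even. The next two edges of the branch go right. The first is delayed and the second is then unmatched. Together they lower the label to $t-2$, whereas the simple rule would leave it at $t$. So the reserve drops by $2$.

There are at least $M/8\ge L+2$ flanked valleys in $V_j$. The reserve at $p$ is therefore at most $0$. This contradiction proves (4.3).

**The errors.** On $G$, the tree of the walk started at any up step is a subtree of $T$. By Lemmas 2.1 and 3.1,
$$\|S-\hat X_i\|\le\mathbb P(G,\ i_*>i)+k^{-2}.$$
Applying (4.3) to the row of the first position gives
$$\|S-X_{i+L}\|\ge\mathbb P(G,\ i_*\ge i-1).$$
Consequently,
$$\sum_{i=1}^k\big(\|S-X_{i+L}\|-\|S-\hat X_i\|\big)\ge2\,\mathbb P(G)-\frac1k>1,$$
and one of the $k$ terms exceeds $1/k$. □

Let $\Lambda_r(k)$ be the least $L$ such that, for every problem satisfying (H), some choice of at most $r$ restarts gives (3.2) with $\varepsilon=1/k$.

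**Corollary 4.1.** *For every fixed $r\ge1$ there are constants $c_r,C_r>0$ such that, for all large $k$,*
$$c_r\Big(\frac k{\log k}\Big)^{\theta_r}\le\Lambda_r(k)\le C_r\Big(\frac k{\log k}\Big)^{\theta_r}\log k.$$
*For $r=0$ the lower bound holds with $\theta_0=1$. Moreover, for fixed $b\ge1$, the least number of restarts for which $\Lambda_r(k)\le\sqrt k\,\log^bk$ is $(1+o(1))\log_2\log k$.*

*Proof.* The two bounds follow from Corollary 3.1 and Theorem 4.1. Corollary 3.1 also shows that $\lceil\log_2\log_2k\rceil$ restarts suffice in the last assertion.

Conversely, (4.1) must fail for $L=\lceil\sqrt k\log^bk\rceil$. Taking logarithms gives $2^{-r}\log k=O(r+\log\log k)$. Hence $r\ge\log_2\log k-O(\log\log\log k)$. □

## 5 A numerical example

Experiment 3 of [7] has
$$A=D=\begin{pmatrix}30&-10\\-10&30\end{pmatrix},\qquad B=C=\begin{pmatrix}10&10\\10&10\end{pmatrix},\qquad\alpha=\beta=30.$$
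It is a critical equation, and it can be analysed by hand. Every iterate has the form $\frac12(1-1/u)\mathbf 1\mathbf 1^T$, with $u=1$ at the start. If $u_Z$ is the value of $u$ for the matrix $Z$, a half-step of (2.1) is
$$u\leftarrow u+\frac2{3+2/u_Z-2/u}.$$
The relative residual used in [7] equals $(2u-1)^{-2}$. It is below $10^{-6}$ exactly when $u>500.5$.

For ALI the increment is $\frac23$, which gives the 375 iterations reported in [7]. For the restarted method the increment is at least $2/(3+2/u_Z)$.

- With $k_1=25$, we have $u\ge21$ at the restart. Later increments are at least $\frac{42}{65}$.
- With $k_1=10$ and $k_2=60$, we have $u\ge9$ and $u\ge71$ at the restarts. The final increments are at least $\frac{142}{215}$.

These estimates give Table 1, where the count for NALI is quoted from [7].

*Table 1: Iterations and factorizations in exact arithmetic.*

| Method | Iterations | Matrices factored |
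|---|---|---|
| NALI | 622 | 2 |
| Restart at 25 | at most 397 | 4 |
| Restarts at 10 and 60 | at most 386 | 6 |
| ALI | 375 | 750 |

One restart removes more than 90% of the extra iterations of NALI. The restarts here come much earlier than Theorem 3.1 requires, and the constants in that theorem have not been optimized.

## 6 Concluding remarks

Under (H), we have determined how the worst-case number of iterations lost to ALI depends on the number of restarts of NALI. Over the first $k$ iterations, at tolerance $1/k$ and for fixed $r$, the loss is $k^{1/(2-2^{-r})}$ up to logarithmic factors. About $\log_2\log k$ restarts are necessary and sufficient to bring it down to $\sqrt k$ times a power of $\log k$.

The upper bound is informative when $k$ is large compared with $\log(k/\varepsilon)$, that is, when ALI converges slowly. The lower bound uses equations whose size grows with $k$, so a fixed equation may behave better. We have not closed the factor $\log k$ between the two bounds.
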